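# Learned Transforms Do Not Close the Gap Between Vector, Product, and Scalar Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Mou, Yuan, Kong and Rudner showed that vector quantization (VQ) has a better distortion exponent than product quantization (PQ) and scalar quantization (SQ) on a source supported on a line. Their separation concerns fixed coordinate blocks, and one rotation removes it. We prove a separation for PQ placed between any $L$-Lipschitz encoder and any $1$-Lipschitz decoder, in any latent dimension, when the loss is the sum of the autoencoding and quantization errors. First, we determine the exact worst-case exponent. For every $k\le d$ we construct one $k$-dimensional source in $\mathbb R^d$ on which VQ with $K$ codewords has distortion $\Theta(K^{-2/k})$, while for every fixed $L$ learned PQ with blocks of size $d/M$ has loss $\Theta(K^{-2/\min\{d,Mk\}})$. Second, we bound the joint dependence on $K$, $L$ and $d$. For one-dimensional sources in high dimension and a fixed block size, the worst-case loss is $\exp(-\Theta(\sqrt{\log K\log L}))$ for $16\le L\le K$. Third, we show that the separation disappears if either the Lipschitz bound or the latent quantization error is dropped.

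## 1 Introduction

Discrete tokenizers are commonly built on vector quantization [OVK17], product quantization [JDS11], or scalar quantization [Men+24, Yu+24]. The last two restrict the codebook to a Cartesian product. Fang et al. [Fan+26] measured the cost of this restriction on sources of low intrinsic dimension. They proved that VQ attains distortion $O(K^{-2/k})$ on a $k$-dimensional subspace, whereas PQ with $M$ fixed coordinate blocks incurs $\Omega(K^{-2/M})$ on a diagonal line. Tokenizers, however, learn their coordinates, and a line can be rotated onto an axis. It therefore remained unclear whether the gap comes from the product structure or from a poor basis.

In this paper we let PQ choose a nonlinear encoder, a nonlinear decoder, the latent dimension, the number of blocks, and the rate allocation. All of these may depend on the source and on $K$. We fix only the block size $b$ and the Lipschitz constants.

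First, we show that learning does not improve the worst-case exponent. On $k$-dimensional sources in $\mathbb R^d$, the best possible guarantee is of order $K^{-2/\kappa}$, where

$$
\kappa=\lfloor d/b\rfloor\min\{b,k\}+\min\{d\bmod b,\;k\}. \tag{1}
$$

The identity encoder attains this order. A single source prevents every encoder from improving the exponent, even when its Lipschitz constant grows as $K^{o(1)}$.

Second, we determine what a larger Lipschitz constant can buy. Our bounds hold at every rate and in every dimension. They match up to universal constants in the exponent for SQ on sources of any dimension, and for PQ on one-dimensional sources.

Third, we examine the model itself. With a polynomially large Lipschitz constant, or with no charge for latent quantization error, SQ recovers the VQ rate.

In summary:

1. **We prove a separation of VQ from PQ and SQ that survives learned transforms, with the exact exponent for all $d$, $k$ and $b$** (Theorem 2). We also sharpen the fixed-coordinate bounds of [Fan+26] to within universal factors (Proposition 1).
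2. **We find a root-exponential law in high dimension** (Theorem 3). For fixed $b$ and $L$, no power of $K$ is achievable uniformly in $d$, even on one-dimensional sources.
3. **We show that both restrictions in the model are needed** (Proposition 4).

## 2 Background

### 2.1 Vector, Product, and Scalar Quantization

All norms are Euclidean. For a finite codebook $\phi$, let $\mathcal Q_\phi(x)$ be a nearest point of $\phi$ to $x$. For $X\sim P$ in $\mathbb R^d$, put

$$
\mathcal E^*_{\rm VQ}(P,K)=\inf_{|\phi|\le K}\mathbb E\|X-\mathcal Q_\phi(X)\|^2 .
$$

The quantity $\mathcal E^*_{\rm PQ}(P,K,M)$ is the same infimum over codebooks $\phi=\phi_1\times\dots\times\phi_M$ on $M$ fixed coordinate blocks. We write $n_m=|\phi_m|$, so the constraint is $\prod_m n_m\le K$. SQ is the case $M=d$.

### 2.2 Sources of Low Intrinsic Dimension

Throughout, $k,b\in\{1,\dots,d\}$ and $s=\min\{b,k\}$. Let $\mathcal N(S,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $S$. Let $\mathcal P_{d,k}$ be the class of distributions whose support $S$ lies in the unit ball of $\mathbb R^d$ and satisfies

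$$
\mathcal N(S,\varepsilon)\le(3/\varepsilon)^k\qquad(0<\varepsilon\le1).
$$

The centers of a cover can always be projected into the unit ball. This is a normalized form of the covering condition considered in [Fan+26]. It contains every distribution on the unit ball of a $k$-dimensional subspace. Using a cover as the codebook, or the origin when $K<3^k$, gives

$$
\mathcal E^*_{\rm VQ}(P,K)\le 9K^{-2/k}\qquad(P\in\mathcal P_{d,k}). \tag{2}
$$

## 3 Toward a Comparison That Allows Learned Coordinates

The separation in [Fan+26, Section 4.4] has two parts, both for sources in $[-1,1]^d$. A source in a $k$-dimensional subspace satisfies $\mathcal E^*_{\rm VQ}\le4dkK^{-2/k}$ for $K\ge2^k$. The uniform source on the diagonal satisfies $\mathcal E^*_{\rm PQ}\ge\frac M4K^{-2/M}$ for $K\ge2^d$.

The codebook used there for the VQ bound is a scalar grid in rotated coordinates. Thus SQ with a learned rotation, as in [Ge+13, NF13], already has the same guarantee on every subspace source. The experiments in [Fan+26] allow more freedom still, since they place convolutional networks on both sides of the quantizer.

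This leaves three questions. **(Q1)** Which exponent can PQ guarantee once its coordinates are learned? **(Q2)** How does the guarantee depend on the regularity of the learned maps? **(Q3)** Which restrictions are needed for any gap to remain?

## 4 A Rate–Distortion Analysis with Learned Transforms

### 4.1 Learned Product Quantizers and Their Loss

For $L\ge1$, a **$(K,b,L)$-code** consists of an integer $M\ge1$ and

- an $L$-Lipschitz encoder $f=(f_1,\dots,f_M):\mathbb R^d\to(\mathbb R^b)^M$;
- a $1$-Lipschitz decoder $g:(\mathbb R^b)^M\to\mathbb R^d$;
- a codebook $\phi=\phi_1\times\dots\times\phi_M$ with $\phi_m\subset\mathbb R^b$ and $\prod_m n_m\le K$.

Smaller blocks are included by padding with zeros. The pointwise loss and the optimal loss are

$$
\ell(x)=\|x-g(f(x))\|^2+\|f(x)-\mathcal Q_\phi(f(x))\|^2,
\qquad
\mathcal E^*_{\rm LPQ}(P,K,b,L)=\inf\mathbb E\,\ell(X),
$$

where the infimum runs over all $(K,b,L)$-codes. Learned SQ is the case $b=1$.

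When $f$ and $g$ are the identity, $\ell$ is the distortion of [Fan+26]. Learned rotations are included at $L=1$. In general, $\ell$ is within a factor of $3$ of

$$
\|x-g(\mathcal Q_\phi(f(x)))\|^2+\|f(x)-\mathcal Q_\phi(f(x))\|^2,
$$

which is the reconstruction and commitment objective of [OVK17] with unit weight. The bound on $g$ fixes the latent scale. A decoder with constant $L'\ge1$ reduces to this case by rescaling, which replaces $L$ by $LL'$ and changes the loss by a factor of at most $L'^2$. Finally, $g(\phi)$ is a VQ codebook, so

$$
\mathcal E^*_{\rm VQ}(P,K)\le2\,\mathcal E^*_{\rm LPQ}(P,K,b,L). \tag{3}
$$

### 4.2 The Baseline of Fixed Coordinates

We begin with the sharp form of the fixed-coordinate bounds.

**Proposition 1.** *Let $\mathcal S_k$ be the class of distributions on $[-1,1]^d$ supported in a $k$-dimensional subspace. For every $K\ge1$ and $P\in\mathcal S_k$,*

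$$
\mathcal E^*_{\rm VQ}(P,K)\le4dK^{-2/k}.
$$

*For $M$ blocks of equal size,*

$$
\frac d9K^{-2/\min\{d,Mk\}}\le\sup_{P\in\mathcal S_k}\mathcal E^*_{\rm PQ}(P,K,M)\le8dK^{-2/\min\{d,Mk\}}.
$$

*When $k=1$, the constant $d/9$ can be replaced by $d/3$.*

Appendix A gives the proof. The proposition removes the factor $k$ from the earlier VQ bound. It also gives the correct exponent and dimension factor for PQ.

### 4.3 The Exact Exponent under Learned Transforms

Our main result answers (Q1). Recall $\kappa$ from (1).

**Theorem 2.**

*(a) For all $P\in\mathcal P_{d,k}$, all $b$, and all $K,L\ge1$,*

$$
\mathcal E^*_{\rm LPQ}(P,K,b,L)\le9\lceil d/b\rceil K^{-2/\kappa}.
$$

*(b) There are a constant $c_d>0$ and a source $P_*\in\mathcal P_{d,k}$, depending only on $d$ and $k$, such that for all $b$ and all $K,L\ge1$,*

$$
c_dK^{-2/k}\le\mathcal E^*_{\rm VQ}(P_*,K)\le9K^{-2/k},
\qquad
\mathcal E^*_{\rm LPQ}(P_*,K,b,L)\ge c_dL^{-7d}K^{-2/\kappa}.
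$$

Appendix B gives the proof. We have $\kappa>k$ whenever $b<d$ and $k<d$. For $b=d/M$ we have $\kappa=\min\{d,Mk\}$, and for SQ we have $\kappa=d$.

The support of $P_*$ is connected and has finite $k$-dimensional volume. For $k=1$ it is a connected set of finite length on which learned SQ has the same exponent as on a solid $d$-dimensional cube.

As an example, take $d=16$ and $b=8$, the sizes used in [Fan+26], and let $k=4$. The rates of VQ, learned PQ and learned SQ on $P_*$ are $K^{-1/2}$, $K^{-1/4}$ and $K^{-1/8}$. The earlier lower bound for PQ is of order $K^{-1}$ here, and it applies only in fixed coordinates.

The source $P_*$ lives on the $k$-dimensional faces of finer and finer grids. A Lipschitz autoencoder that is accurate on a fine grid is close to the identity on the whole cube, so its blocks must together carry $d$ dimensions. The proof shows that a block carrying $r$ of them needs about $\varepsilon^{-\min\{r,k\}}$ codewords at accuracy $\varepsilon$. The cheapest way to distribute the $d$ dimensions gives (1).

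### 4.4 The Tradeoff Between Rate and Lipschitz Constant

The constants in Theorem 2 depend on $d$. The next result has universal constants and addresses (Q2).

**Theorem 3.** *Let $K\ge1$ and $L\ge16$, and put*

$$
\Psi=\min\left\{\frac{\ln K}{k},\ \max\left\{\frac{b\ln K}{d},\ \sqrt{\frac{b\ln K\,\ln L}{k}}\right\}\right\}.
$$

*Then*

$$
\exp(-14-18\Psi)\le\sup_{P\in\mathcal P_{d,k}}\mathcal E^*_{\rm LPQ}(P,K,b,L)\le\exp\left(6-\frac{\Psi}{100\min\{b,k\}}\right).
$$

Appendix C gives the proof. If $b=1$ or $k=1$, the worst-case loss is $e^{-\Theta(\Psi)}$ up to universal factors. For $k=1$ there are three regimes.

| Range of $L\ge16$ | Worst-case loss |
|---|---|
| $L\le K^{b/d^2}$ | $K^{-\Theta(b/d)}$ |
| $K^{b/d^2}\le L\le K^{1/b}$ | $\exp(-\Theta(\sqrt{b\ln K\ln L}))$ |
| $L\ge K^{1/b}$ | $K^{-\Theta(1)}$ |

VQ attains $9K^{-2}$ on these sources in every dimension. For a fixed block size, learned PQ attains some power of $K$ uniformly in $d$ if and only if $L$ grows at least as fast as a power of $K$.

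### 4.5 Conditions Needed for a Separation

Our last result answers (Q3).

**Proposition 4.** *Let $P\in\mathcal P_{d,k}$.*

*(a) If $L\ge K^5$, then $\mathcal E^*_{\rm LPQ}(P,K,1,L)\le81K^{-2/k}$. One latent coordinate suffices.*

*(b) If $K=2^D$ with $D\ge1$, there is a $(K,1,1)$-code with $\phi=\{-1,1\}^D$ and*

$$
\mathbb E\|X-g(\mathcal Q_\phi(f(X)))\|^2\le72K^{-2/k}.
$$

Appendix D gives the proof. In both constructions the encoder computes a VQ index and hands it to the scalar quantizer. When $\kappa>k$, part (a) and Theorem 2 together show that polynomial growth of $L$ is necessary for the VQ rate, and that a large enough polynomial suffices. Part (b) uses the codebook of lookup-free quantization [Yu+24]. It shows that the latent term cannot be omitted from $\ell$.

## 5 Conclusion

In the worst case over low-dimensional sources, the advantage of VQ comes from the product constraint itself. Encoders and decoders with bounded Lipschitz constants leave the worst-case exponent of PQ exactly as it is in fixed coordinates, whatever the latent dimension. In high ambient dimension they yield only root-exponential decay. Recovering the VQ rate requires a Lipschitz constant that is exponential in the number of bits.

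## Appendix A. Proof of Proposition 1

**Upper bounds.** Consider first a source in the unit ball of $\mathbb R^k$. For $k=1$, a uniform grid has distortion at most $K^{-2}$.

For $k\ge2$, take the origin together with $K-1$ independent uniform points of the ball of radius $2$. Fix $x$ in the unit ball, and let $D\le1$ be its distance to this codebook. Every ball of radius at most $1$ about $x$ lies in the sampling ball. Hence $V=(D/2)^k$ satisfies $\Pr(V>v)\le(1-v)^{K-1}$ on $[0,1]$, and $\mathbb EV\le1/K$. Jensen's inequality gives $\mathbb ED^2\le4K^{-2/k}$. Averaging over the source and scaling by $\sqrt d$ proves the VQ bound.

For PQ, let $b=d/M$, so that $Ms=\min\{d,Mk\}$. Each block lies in a ball of radius $\sqrt b$ in an $s$-dimensional subspace. Give it $\lfloor K^{1/M}\rfloor\ge K^{1/M}/2$ codewords. By the two bounds above, its distortion is at most $8bK^{-2/(Ms)}$. Summing over the blocks gives the claim.

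**Lower bound.** We use the Shannon lower bound. If $Z$ is uniform on a set of volume $v$ in $\mathbb R^s$, and an $n$-point quantizer $\hat Z$ has distortion $\mathcal E$, then

$$
\ln n\ge h(Z)-h(Z-\hat Z)\ge\ln v-\frac s2\ln\frac{2\pi e\,\mathcal E}{s},
\quad\text{so}\quad
\mathcal E\ge\frac{s}{2\pi e}\Big(\frac vn\Big)^{2/s}. \tag{4}
$$

Here $h$ is differential entropy. The bound also holds inside a larger space, since codewords can be projected onto the affine span of the source.

Let $Z$ be uniform on $[-1,1]^s$, and fill every block by repeating the coordinates of $Z$ cyclically. This source is in $\mathcal S_k$. Each coordinate of $Z$ appears at least $\lfloor b/s\rfloor\ge b/(2s)$ times per block. Each block is therefore uniform on an $s$-dimensional box with $v^{2/s}\ge2b/s$. By (4) and the AM–GM inequality, the distortion is at least

$$
\frac b{\pi e}\sum_{m=1}^M n_m^{-2/s}\ge\frac d9K^{-2/(Ms)}.
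$$

For $k=1$, replace (4) by the optimal distortion $1/(3n^2)$ of the uniform distribution on $[-1,1]$. ∎

## Appendix B. Proof of Theorem 2

In this appendix, $C$ and $c$ denote positive constants that depend only on $d$.

### B.1 The Upper Bound

Let $\varepsilon=3K^{-1/\kappa}$. If $\varepsilon>1$, use $f=0$, $g=0$ and $\phi=\{0\}$, whose loss is at most $1$.

Otherwise use the identity maps, with $\lfloor d/b\rfloor$ blocks of size $b$ and one block for any remaining coordinates. The projection of the support onto a block of size $r$ is covered by $(3/\varepsilon)^{\min\{r,k\}}$ balls of radius $\varepsilon$. Use their centers as the subcodebook. The product has at most $(3/\varepsilon)^\kappa=K$ points, and the loss is at most $\lceil d/b\rceil\varepsilon^2$.

### B.2 A Lower Bound on One Grid

Divide $[0,1]^d$ into $N^d$ congruent closed cubes, called cells. A *face* is a closed face of a cell, of any dimension from $0$ to $d$.

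**Lemma 5.** *Suppose $16dL\le N\le32dL$. For every $(K,b,L)$-code there is a face of dimension between $1$ and $k$ on which the average of $\ell$ is at least $cL^{-3d}K^{-2/\kappa}$.*

**Proof.** Let $\eta\in(0,1]$ be a parameter, to be chosen at the end. No constant below depends on $\eta$. Put

$$
w=\lfloor K^{1/\kappa}/\eta\rfloor+1,\qquad A=\eta w,\qquad \beta=L/N,\qquad \tau=\beta/w .
$$

Then $1\le K^{1/\kappa}<A\le2K^{1/\kappa}$ and $1/(32d)\le\beta\le1/(16d)$. Assume that

$$
\text{the average of $\ell$ is at most $\eta\tau^2$ on every face of dimension $1,\dots,k$.} \tag{5}
$$

We construct a continuous map that is close to the identity but whose image has small volume.

*Step 1: bounding the number of blocks.* As long as two distinct blocks satisfy $n_mn_{m'}<A$, merge them into one block with codebook $\phi_m\times\phi_{m'}$. This changes none of $f$, $g$, $\phi$ and $\ell$. A merged block may have large dimension, but it has fewer than $A$ codewords.

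From now on, $M$, $f_m$, $\phi_m$ and $n_m$ refer to the final blocks. Each $f_m$ is $L$-Lipschitz. Pairing the blocks gives $A^{\lfloor M/2\rfloor}\le K<A^\kappa$. Since $\kappa\le d$, we obtain $M\le2d$.

Define integers $\rho_m\ge0$ by $A^{\rho_m}\le n_m<A^{\rho_m+1}$. Then $\sum_m\rho_m<\kappa$. Call a block *large* if $\rho_m\ge s$, and *small* otherwise. A large block was never merged, so it has dimension $b$. Put $a_m=b$ for large blocks and $a_m=\rho_m$ for small blocks. We claim that

$$
\sum_m a_m<d. \tag{6}
$$

Write $d=qb+r$ with $0\le r<b$, so that $\kappa=qs+\min\{r,s\}$. Let $p$ be the number of large blocks, and let $u$ be the sum of $\rho_m$ over the small blocks. Then $ps+u<\kappa$, which forces $p\le q$. If $pb+u\ge d$, then

$$
ps+u\ge ps+(q-p)b+r\ge qs+r\ge\kappa,
$$

a contradiction. This proves (6).

*Step 2: modifying the encoder on high-dimensional faces.* For a large block, put $\tilde f_m=f_m$.

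For a small block, let $j=\rho_m+1$, and note that $1\le j\le k$. Put $\tilde f_m=f_m$ on all faces of dimension at most $j$. Extend it to the other faces in order of increasing dimension. If such a face $F$ has center $z_F$, set

$$
\tilde f_m\big((1-t)z_F+ty\big)=(1-t)f_m(z_F)+t\tilde f_m(y),
\qquad y\in\partial F,\ t\in[0,1]. \tag{7}
$$

In both cases $\tilde f_m$ is continuous on $[0,1]^d$. For every face $F$, the set $\tilde f_m(F)$ lies in the convex hull of $f_m(F)$, which has diameter at most $\sqrt d\,\beta$.

We claim that, for every block and every face $F$ of dimension $r$,

$$
\mathcal N\big(\tilde f_m(F),C\tau\big)\le
\begin{cases}
Cw^r,& r\le a_m,\\
C\eta w^r,& r>a_m.
\end{cases} \tag{8}
$$

Divide $F$ into $w^r$ congruent subcubes. The image of each under $f_m$ has diameter at most $\sqrt d\,\tau$. If $r\le a_m$, then $\tilde f_m=f_m$ on $F$, and the first bound follows. The second bound has three cases.

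- *The block is large and $r>b$.* The set $f_m(F)$ lies in a ball of radius $\sqrt d\,w\tau$ in $\mathbb R^b$. It is covered by $(3w)^b$ balls of radius $\sqrt d\,\tau$. Since $\eta w>1$, we have $w^b\le\eta w^r$.

- *The block is small and $r=j$.* Call a subcube bad if $\operatorname{dist}(f_m(x),\phi_m)>\tau$ at all of its points. On a bad subcube $\ell>\tau^2$, so by (5) at most $\eta w^j$ subcubes are bad. Cover the image of each by one ball. The images of all other subcubes lie within $(1+\sqrt d)\tau$ of $\phi_m$, and $n_m<A^j\le\eta w^j$. Hence at most $2\eta w^j$ balls of radius $(1+\sqrt d)\tau$ suffice.

- *The block is small and $r>j$.* Use induction on $r$. The image of the $2r$ facets of $F$ is covered by at most $C\eta w^{r-1}$ balls of radius $C\tau$. In (7), round $t$ to a multiple of $1/w$, which moves the point by at most $\sqrt d\,\tau$. Then replace $\tilde f_m(y)$ by the center of a ball containing it. The number of balls grows by a factor $w+1\le2w$, and the radius grows by $\sqrt d\,\tau$. There are at most $d$ induction steps.

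This proves (8).

*Step 3: letting the blocks move one at a time.* Divide each interval $[i/N,(i+1)/N]$ into $M$ equal parts. Define $\psi_m:[0,1]\to[0,1]$ on this interval as follows. It equals $i/N$ on the first $m-1$ parts, rises linearly to $(i+1)/N$ on the $m$-th part, and stays there on the remaining parts. Applied coordinatewise, $\psi_m$ is a continuous map of $[0,1]^d$ that sends each cell into itself. Define the continuous map

$$
\Phi(x)=g\big(\tilde f_1(\psi_1(x)),\dots,\tilde f_M(\psi_M(x))\big).
$$

Fix $x$ and a cell containing it. By (5), an edge of this cell contains a point $y$ with $\ell(y)\le\eta\tau^2\le\beta^2$. By the convex hull property, each $\tilde f_m(\psi_m(x))$ is within $\sqrt d\,\beta$ of $f_m(y)$. Therefore

$$
\begin{aligned}
\|\Phi(x)-x\|&\le\|\Phi(x)-g(f(y))\|+\|g(f(y))-y\|+\|y-x\|\\
&\le\big(\sqrt{Md}+1+\sqrt d\big)\beta\le4d\beta\le\tfrac14 .
\end{aligned}
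$$

For $z\in[\frac14,\frac34]^d$, the map $x\mapsto z+x-\Phi(x)$ thus sends $[0,1]^d$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Phi(x)=z$. Hence

$$
\operatorname{vol}\Phi([0,1]^d)\ge2^{-d}. \tag{9}
$$

*Step 4: bounding the volume from above.* The parts from Step 3 divide $[0,1]^d$ into $(NM)^d$ cubes. Fix one such cube $B$. Let $r_m$ be the number of coordinates in which $B$ occupies the $m$-th part of a grid interval. On $B$, every other coordinate of $\psi_m$ is a constant multiple of $1/N$. So $\psi_m(B)$ lies in a face of dimension $r_m$.

We have $\sum_m r_m=d$, so by (6) some block has $r_m>a_m$. Take the product of the covers in (8). Since $M\le2d$, $\eta\le1$ and $g$ is $1$-Lipschitz, $\Phi(B)$ is covered by at most $C\eta w^d$ balls of radius $C\tau$. Summing over $B$ gives

$$
\operatorname{vol}\Phi([0,1]^d)\le C(NM)^d\eta\,w^d\tau^d\le C_1\eta L^d,
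$$

where $C_1\ge1$ depends only on $d$.

Choose $\eta=(2^{d+1}C_1L^d)^{-1}$. The last bound then contradicts (9), so (5) is false. Some face of dimension between $1$ and $k$ therefore has average loss greater than

$$
\eta\tau^2=\frac{\eta^3\beta^2}{A^2}\ge\frac{\eta^3}{(64d)^2}K^{-2/\kappa}=cL^{-3d}K^{-2/\kappa}.\qquad∎
$$

### B.3 One Source for All Lipschitz Constants

**Construction.** For $i\ge1$, put $\sigma_i=2^{-id}$ and

$$
B_i=\Big(\sum_{j<i}\sigma_j\Big)e_1+[0,\sigma_i]^d .
$$

These cubes lie in the unit ball. Divide $B_i$ into a grid with $2^i$ cells per side, so that its mesh is $h_i=2^{-i(d+1)}$. The number $\nu_i$ of its faces is at most $(3\cdot2^i)^d$, and hence

$$
\sum_i\nu_ih_i\le3^d. \tag{10}
$$

Define $P_0$ in three stages. Choose $i$ with probability $2^{-i}$. Choose uniformly among the faces of the grid in $B_i$ that have dimension between $1$ and $k$. Then choose a uniform point of that face. Let $S_0$ be the support of $P_0$.

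**Covering numbers.** Let $0<\varepsilon\le1$. The union $\Gamma$ of all edges of all the grids is path connected, and its length is at most $3^d$ by (10). Consider an $\varepsilon$-separated subset of $\Gamma$ with at least two points. The open balls of radius $\varepsilon/2$ about its points are disjoint, and each contains length at least $\varepsilon/2$ of $\Gamma$. Thus $\mathcal N(\Gamma,\varepsilon)\le2\cdot3^d/\varepsilon$.

Every cube $B_i$ with $h_i\le\varepsilon$ lies within $\sqrt d\,\varepsilon$ of $\Gamma$. If $h_i>\varepsilon$, each face of dimension at most $k$ is covered by at most $(2h_i/\varepsilon)^k\le2^kh_i\varepsilon^{-k}$ balls of radius $\sqrt d\,\varepsilon$. By (10), $S_0$ is covered by at most $C\varepsilon^{-k}$ balls of radius $(1+\sqrt d)\varepsilon$.

Consequently $\mathcal N(S_0,\varepsilon)\le C_0\varepsilon^{-k}$ for $0<\varepsilon\le1$, where $C_0\ge1$ depends only on $d$. Let $P_*$ be the image of $P_0$ under $x\mapsto x/C_0$. Its support has covering number at most $\varepsilon^{-k}$ for $\varepsilon\le1/C_0$, and one ball suffices for larger $\varepsilon$. So $P_*\in\mathcal P_{d,k}$.

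**Distortion bounds.** The VQ upper bound is (2). The VQ lower bound follows by applying (4) to one $k$-dimensional face of the first grid.

Now fix a $(K,b,L)$-code, and choose $i$ with $N=2^i\in[16dL,32dL]$. Write the $i$-th cube of $P_*$ as $x_0+\sigma[0,1]^d$, where $\sigma=N^{-d}/C_0$. The maps

$$
x\mapsto f(x_0+\sigma x)/\sigma,\qquad z\mapsto(g(\sigma z)-x_0)/\sigma
$$

and the codebook $\phi/\sigma$ form a $(K,b,L)$-code whose loss at $x$ is $\sigma^{-2}\ell(x_0+\sigma x)$. Apply Lemma 5 to this code. The face that it provides is chosen with probability at least $N^{-1}(3N)^{-d}$. Hence

$$
\mathbb E\,\ell(X)\ge N^{-1}(3N)^{-d}\sigma^2\cdot cL^{-3d}K^{-2/\kappa}\ge c_dL^{-6d-1}K^{-2/\kappa}.
$$

Since $6d+1\le7d$, this proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

Write $R=\ln K$ and $\lambda=\ln L$. Let $W$ be the supremum in the theorem.

### C.1 The Lower Bound

We first show that blocks with small codebooks can move very little along a segment, however many such blocks there are.

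**Lemma 6.** *For every $(K,b,L)$-code and every $v\in\mathbb R^d$,*

$$
\sum_m\frac{\|f_m(v)-f_m(0)\|^2}{n_m}\le4L\|v\|\left(\int_0^1\ell(tv)\,dt\right)^{1/2}.
$$

**Proof.** Put $\gamma_m(t)=f_m(tv)$ and $D_m=\|\gamma_m(1)-\gamma_m(0)\|$. If $D_m>0$, project orthogonally onto the line through the two endpoints, and identify the endpoints with $0$ and $D_m$. Let $T$ be the projection of $\phi_m$. Projection increases neither distances nor speeds, and the projected path covers $[0,D_m]$. The points of this interval at distance more than $u$ from $T$ have measure at least $D_m-2n_mu$. So

$$
\int_0^1\operatorname{dist}(\gamma_m,\phi_m)\,\|\gamma_m'\|\,dt
\ge\int_0^{D_m}\operatorname{dist}(y,T)\,dy
\ge\int_0^\infty(D_m-2n_mu)_+\,du=\frac{D_m^2}{4n_m}.
$$

Sum over $m$. We have $\sum_m\operatorname{dist}(\gamma_m(t),\phi_m)^2\le\ell(tv)$, and $\sum_m\|\gamma_m'(t)\|^2\le L^2\|v\|^2$ for almost every $t$. The Cauchy–Schwarz inequality, first in $m$ and then in $t$, finishes the proof. ∎

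**A star-shaped source.** Assume $K\ge2$, and fix an integer $q\in[1,d]$. Put

$$
n=\lceil L^q\rceil,\qquad h=n^{-1/k},\qquad\Delta=h/L .
$$

By comparing volumes, a maximal $\Delta$-separated subset of the ball of radius $h$ in $\mathbb R^q\subseteq\mathbb R^d$ has at least $n$ points. Choose $n$ of them, $v_1,\dots,v_n$. The source picks $i$ uniformly. It then outputs $v_i$ with probability $1/2$, and otherwise outputs $tv_i$ with $t$ uniform on $[0,1]$.

For $\varepsilon\ge h$, one ball covers the support. For $\varepsilon<h$, it is covered by

$$
n\lceil h/(2\varepsilon)\rceil\le nh/\varepsilon\le n(h/\varepsilon)^k=\varepsilon^{-k}
$$

balls. So the source is in $\mathcal P_{d,k}$.

**A packing argument.** Take a code with expected loss $\delta^2$ on this source. Put $A=e^{4bR/q}$, and suppose that

$$
\delta\le\frac{\Delta^2}{512ALh}. \tag{11}
$$

By Markov's inequality, at least $n/2$ indices satisfy $\ell(v_i)+\int_0^1\ell(tv_i)\,dt\le4\delta^2$. Call them good.

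Split $f(v_i)-f(0)$ as $(y_i,z_i)$, where $y_i$ collects the blocks with $n_m>A$. There are at most $q/(4b)$ such blocks, so $y_i$ has at most $q/4$ coordinates. Also $\|y_i\|\le Lh$. For good $i$, Lemma 6 and (11) give

$$
\|z_i\|^2\le8ALh\delta\le\Delta^2/64 .
$$

For distinct good $i$ and $j$, the Lipschitz bound on $g$ gives $\|f(v_i)-f(v_j)\|\ge\Delta-4\delta\ge3\Delta/4$. Hence $\|y_i-y_j\|\ge\Delta/2$. Comparing volumes and using $L\ge16$, we get

$$
\frac n2\le\Big(1+\frac{4Lh}{\Delta}\Big)^{q/4}=(1+4L^2)^{q/4}<L^{3q/4}\le\frac{L^q}{2}.
$$

This is impossible, so (11) fails for every code. Since $h\ge\frac12L^{-q/k}$ and $1024<e^7$,

$$
\tfrac12\ln(1/W)\le7+3\lambda+\frac{q\lambda}{k}+\frac{4bR}{q}. \tag{12}
$$

**Choice of parameters.** Suppose first that $\Psi<R/k$. Then $K\ge2$ and $\Psi=\max\{bR/d,\sqrt{bR\lambda/k}\}$. The inequality $\sqrt{bR\lambda/k}<R/k$ gives $\lambda<R/(bk)\le bR/k$, and so $\lambda\le\sqrt{bR\lambda/k}\le\Psi$. Take

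$$
q=\min\big\{d,\ \lceil\sqrt{bkR/\lambda}\,\rceil\big\}.
$$

Then $q\lambda/k\le\Psi+\lambda$ and $bR/q\le\Psi$. The right side of (12) is at most $7+9\Psi$, as required.

Suppose next that $\Psi=R/k$. Use the uniform distribution on the unit ball of $\mathbb R^k$. Any $K$ balls of radius $\frac12K^{-1/k}$ cover at most half of its mass, so its VQ distortion is at least $\frac18K^{-2/k}$. By (3), $W\ge\frac1{16}e^{-2\Psi}$.

### C.2 The Upper Bound

We use Kirszbraun's theorem [Kir34]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

Fix $P\in\mathcal P_{d,k}$ and put $t=\Psi/(200s)$. If $t<3$, the zero code has loss at most $1\le e^{6-2t}$. So assume $t\ge3$, and let $\mu=\min\{\lambda,t\}$. Then $e^\mu\ge16$. Let $U$ be the set of centers of an $e^{-2t}$-cover of the support, with $|U|\le(3e^{2t})^k\le H:=e^{3kt}$.

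**The encoder and decoder.** Put $J=\min\{d,\lceil18kt/\mu\rceil\}$. We claim that there is a map $f:U\to\mathbb R^J$ with

$$
\|u-u'\|\le\|f(u)-f(u')\|\le e^\mu\|u-u'\|\qquad(u,u'\in U). \tag{13}
$$

If $J=d$, take the identity. Otherwise let $G$ be a standard Gaussian $J\times d$ matrix. For a unit vector $v$, the standard tail bounds are

$$
\Pr\big(\|Gv\|\ge\sqrt J+y\big)\le e^{-y^2/2}\quad(y>0),
\qquad
\Pr\big(\|Gv\|\le a\sqrt J\big)\le(a\sqrt e)^J\quad(0<a<1).
$$

Take $y=2\sqrt{\ln H}$ and $a=H^{-2/J}/\sqrt e$, so that both bounds equal $H^{-2}$. By a union bound, some $G$ avoids both events for the directions of all pairs in $U$. Put $\zeta=(\ln H)/J\le\mu/6$. The ratio of the largest to the smallest expansion of this $G$ on $U$ is at most

$$
\sqrt e\,e^{2\zeta}\big(1+2\sqrt\zeta\big)\le4e^{3\zeta}\le4e^{\mu/2}\le e^\mu .
$$

Rescaling $G$ gives (13).

Extend $f$ to an $e^\mu$-Lipschitz map on $\mathbb R^d$, and note that $e^\mu\le L$. Extend the inverse of $f|_U$ to a $1$-Lipschitz map $g$ on $\mathbb R^J$. If $x$ is in the support and $u\in U$ is within $e^{-2t}$ of $x$, then

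$$
\|f(x)-f(u)\|\le e^{-t},\qquad\|x-g(f(x))\|\le2e^{-t}. \tag{14}
$$

**The codebook when $b>k$.** Split $\mathbb R^J$ into $\lceil J/b\rceil$ blocks and take $\phi_m=f_m(U)$. Then $\phi$ contains $f(U)$, so the squared quantization error is at most $e^{-2t}$ by (14). Also $\ln|\phi|\le3kt(1+J/b)$.

**The codebook when $b\le k$.** Translate the latent space so that $f(0)=0$. Then $Y=f(X)$ has norm at most $e^t$. A coordinate of a uniform unit vector in $\mathbb R^J$ has fourth moment at most $3/J^2$. So, after a suitable rotation of the latent space, $\mathbb E\sum_jY_j^4\le3e^{4t}/J$. The inverse translation and rotation are absorbed into $g$.

Put $n=\lceil e^{4t}\rceil$ and $T=e^t\sqrt{n/J}$. In each coordinate, use the midpoints of $n$ equal subintervals of $[-T,T]$. The squared error at any $y\in\mathbb R$ is at most $T^2/n^2+y^4/T^2$. The expected squared quantization error is therefore at most

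$$
\frac{JT^2}{n^2}+\frac{3e^{4t}}{JT^2}=\frac{4e^{2t}}{n}\le4e^{-2t}.
$$

This codebook is a product for every block size, and $\ln|\phi|\le5tJ$.

**The loss and the rate.** In both cases the expected loss is at most $8e^{-2t}\le e^{6-\Psi/(100s)}$, and $\ln|\phi|\le3kt+5stJ/b$. Since $kt/\mu\ge1$,

$$
J\le\min\{d,\,19kt/\mu\}\le19k+19\min\{d,\,kt/\lambda\}.
$$

As $s\le b$, it follows that

$$
\ln|\phi|\le98kt+95\,\frac sb\min\{dt,\ kt^2/\lambda\}.
$$

From $\Psi\le R/k$ we get $kt\le R/200$. Moreover, either $\Psi\le bR/d$ or $\Psi^2\le bR\lambda/k$. In either case $\frac sb\min\{dt,kt^2/\lambda\}\le R/200$. Thus $\ln|\phi|\le R$, and we have a $(K,b,L)$-code. ∎

## Appendix D. Proof of Proposition 4

Let $\varepsilon=3K^{-1/k}$. If $\varepsilon>1$, both claims hold with $f=0$ and $g=0$, taking $\phi=\{0\}$ in (a). Otherwise cover the support $S$ by balls of radius $\varepsilon$ with centers $u_1,\dots,u_K$ in the unit ball, allowing repetitions.

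Put $\theta=\varepsilon^3/(2K)$. For $r\in[\varepsilon,2\varepsilon]$, define

$$
S_r=\big\{x\in S:\ \big|\,\|x-u_i\|-r\,\big|\ge\theta\ \text{ for all }i\big\}.
$$

The average of $P(S\setminus S_r)$ over $r$ is at most $2K\theta/\varepsilon=\varepsilon^2$. Fix $r$ with $P(S\setminus S_r)\le\varepsilon^2$.

For $x\in S_r$, let $i(x)$ be the least $i$ with $\|x-u_i\|\le r$. If $i(x)<i(y)$, then $x$ is within $r-\theta$ of $u_{i(x)}$, while $y$ is at distance at least $r+\theta$ from it. So points of $S_r$ with different indices are at least $2\theta$ apart.

**Part (a).** On $S_r$, put $f(x)=2i(x)$. Its Lipschitz constant is at most $K/\theta=2K^2/\varepsilon^3\le K^5$. Extend $f$ to $\mathbb R^d$ and truncate it to $[2,2K]$. Take $\phi=\{2,4,\dots,2K\}$. Put $g(2i)=u_i$, interpolate linearly, and extend by constants. Then $g$ is $1$-Lipschitz and takes values in the unit ball. We have $\ell\le4\varepsilon^2$ on $S_r$ and $\ell\le5$ on all of $S$. The expected loss is at most $9\varepsilon^2=81K^{-2/k}$.

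**Part (b).** List $\{-1,1\}^D$ as $\omega_1,\dots,\omega_K$. Put $f(x)=\theta\,\omega_{i(x)}/\sqrt D$ on $S_r$, and put $g(\omega_i)=u_i$. Both maps are $1$-Lipschitz, and we extend them by Kirszbraun's theorem. On $S_r$ the reconstruction is $u_{i(x)}$, with squared error at most $4\varepsilon^2$. Elsewhere on $S$ the squared error is at most $4$. The expected error is at most $8\varepsilon^2=72K^{-2/k}$. ∎

## Appendix E. Relationship to Earlier Work

The closest result is the fixed-coordinate separation of Fang et al. [Fan+26]. Proposition 1 refines it with classical tools, namely random codebooks and the Shannon lower bound [Zad82, GN98]. The repeated-coordinate source and the AM–GM step follow their argument. The main contributions here are Theorems 2 and 3.

Learned rotations for PQ were developed in [Ge+13, NF13]. Liberty, Padaki and Ingber [LPI26] prove that the principal axes are the optimal rotation for Gaussian data. Wagner and Ballé [WB21] show that classical Karhunen–Loève coding is suboptimal on a one-parameter source. Suboptimal behavior of trained nonlinear compressors is documented in [BWB22, LHS25, Zaf+26]. In particular, [BWB22] relates it to the topology of the source and the difficulty of learning discontinuous maps. Those four papers concern entropy coding. We know of no earlier lower bound on the fixed-rate exponent that covers all Lipschitz encoders and decoders.

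Several ingredients of our proofs are borrowed:

- Joining finer and finer grids is a standard way to build sets with small box dimension and full Assouad dimension [Fra20].
- The maps $\psi_m$ in Lemma 5 are a geometric form of the cubical diagonal approximation used to define cup products [Ser51]. Formula (7) is the usual cone extension.
- Lemma 6 adapts the Modica–Mortola bound on the cost of a transition between potential wells [Mod87].
- Combining a net, a random projection [JL84] and Kirszbraun extension to obtain a Lipschitz autoencoder follows [CDPW22]. We use the large-distortion form of the projection bound, as in [Mat90].

## Appendix F. Limitations

The lower bounds concern worst-case sources. The support of $P_*$ branches and is not a smooth manifold, and learned transforms can help greatly on particular sources. The constant $c_dL^{-7d}$ has not been optimized and is very small at practical dimensions. The hard source in Theorem 3 depends on $K$, $b$ and $L$.

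When both $b$ and $k$ are large, the exponents in Theorem 3 differ by a factor of order $\min\{b,k\}$. We have not closed this gap.

As in [Fan+26], the rate is the fixed-length rate of the composite codebook. The results do not cover entropy coding or perceptual losses.
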